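\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks[3]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Tn}[1]{\|#1\|_{\mathcal{T}}}

\begin{document}

\title{\LARGE\bf Non-Ergodic $O(\log n/k)$ Convergence for Distributed Consensus and Coupling-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonsmooth convex optimization over a network of $n$ agents that are coupled by a consensus constraint or by a balance equation. Qiu and Lin proved a non-ergodic $O(1/\sqrt{k})$ rate for these problems. Accelerated methods reach $O(1/k)$, with constants that grow polynomially in $n$. We propose an augmented Lagrangian method in which every link doubles its own penalty according to a local test. On every connected graph, its last iterate has disagreement $O(R\log n/k)$ on each link and objective error $O(R\Theta\log n/k)$. Here $R$ is a known bound on the norm of a solution, and $\Theta$ bounds the cost of transporting an optimal multiplier through the graph and is needed only within a factor polynomial in $n$. With no prior knowledge, the rate remains $O(1/k)$. Corresponding bounds hold for economic dispatch. We also show that every proximal method with preset linear updates has worst-case objective error $\Omega(R\Theta\sqrt{n}/k^{3/2})$ on a long cycle, and that our disagreement bound is optimal among deterministic anonymous algorithms up to a factor $\log\log n$.
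\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with convex programs whose data are spread over the nodes of a large network, as in distributed learning, estimation, and power system operation. Each agent knows its own cost and communicates only with its neighbors. The appeal of this arrangement is that it scales, so a convergence guarantee should be judged by its dependence on the network as well as on the iteration count $k$. For real-time use, it should also apply to the decision just computed, that is, it should be non-ergodic.

In consensus optimization, the agents must agree on a common decision. Standard methods include the decentralized alternating direction method of multipliers (ADMM) \cite{shi2014} and proximal versions of EXTRA \cite{shi2015}. In economic dispatch, the decisions must add up to a given demand. Its dual is a consensus problem, so similar methods apply \cite{chang2015,nedic2018}. Ref.~\cite{qiu2025} analyzed a linearized method of multipliers for both problems and obtained non-ergodic $O(1/\sqrt{k})$ bounds on the objective error and the constraint violation, without smoothness or strong convexity. For classical ADMM, the exponent $1/2$ cannot be improved in the worst case \cite{davis2016,chen2026}.

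Faster rates are known for modified iterations. Momentum combined with growing penalties gives non-ergodic $O(1/k)$ rates under linear constraints \cite{li2019,trandinh2020,sabach2022}. Anchored and fast fixed-point iterations give $O(1/k)$ residuals, and $o(1/k)$ residuals on each fixed instance \cite{bot2023,sun2025}. Ref.~\cite{chen2026} showed that anchoring is exactly optimal for the Karush--Kuhn--Tucker (KKT) residual among linear-span accelerations of linearized ADMM. On networks, errors of order $1/k$ after $k$ communication rounds were obtained in \cite{scaman2018,lan2020}, and in \cite{yarmoshik2026} for coupled constraints, with constants governed by the spectrum of a gossip matrix.

The order $1/k$ is optimal \cite{scaman2018}, but these results measure distances in Euclidean norms of the stacked variables, and this is costly in a large network. Suppose that the only conflict is between two neighbors. The constant of \cite{qiu2025} still contains a factor $\sqrt n$ for every choice of its parameters (Remark~\ref{rem:compare}), and the accelerated methods have constants of the same form. Likewise, such bounds say nothing about the disagreement on an individual link until $k$ is of order $\sqrt n$. The underlying difficulty is that a link needs a penalty proportional to the multiplier it carries, which is not known in advance.

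This paper lets each link find its penalty while the algorithm runs. Several ingredients are borrowed. The inner iteration is decentralized ADMM \cite{shi2014}, and the extrapolation that yields a last-iterate bound is of the type used in \cite{li2019,trandinh2020}. Raising the penalty of a single constraint while shrinking its shift goes back to Powell \cite{powell1969}. Adaptive ADMM penalties were studied in \cite{he2000,xu2017}, under assumptions that limit the total adaptation. Our way of paying for each doubling resembles reward doubling in online learning \cite{streeter2012}. The closest result in spirit is Sherman's area-convexity method \cite{sherman2017,jambulapati2023}, which weights primal coordinates by the current multipliers and solves box--simplex games at a $1/k$ rate with a logarithmic constant. That method fixes the total mass of the multipliers in advance, normalizes them globally, and returns an average.

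The paper makes the following contributions.
\begin{enumerate}
\item For consensus optimization, we prove a non-ergodic $O(1/k)$ rate in the setting of \cite{qiu2025}, with no stepsize condition. Given a bound on the norm of a solution, the network and the multiplier affect the disagreement on each link only through a logarithm. To our knowledge, this is the first bound of this kind for a distributed proximal method.
\item For economic dispatch, we bound the cost error and the power mismatch of the last iterate in terms of the transportation cost between the demand and an optimal generation profile.
\item We prove that no tuning of a proximal method with preset linear updates, accelerated or not, attains these bounds. We also prove that they are optimal up to the logarithm, and that the logarithm in the disagreement bound is necessary for deterministic anonymous algorithms up to a factor $\log\log n$.
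\end{enumerate}
The improvement over the accelerated methods concerns finite-time bounds. We do not claim an asymptotic $o(1/k)$ rate.

Section~\ref{sec:consensus} presents and analyzes the consensus algorithm. Section~\ref{sec:dispatch} treats economic dispatch, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation}: The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a positive semidefinite matrix $W$, we write $\|y\|_W^2=\langle y,Wy\rangle$ and denote the pseudoinverse by $W^\dagger$. A convex function $g$ has subdifferential $\partial g$ and conjugate $g^*$. The function $\mathbf 1_C$ is zero on $C$ and $+\infty$ elsewhere. A vector without an agent index stacks the local vectors, and $1_n\otimes u$ stacks $n$ copies of $u$.

\section{Consensus Optimization}\label{sec:consensus}
This section defines the error measures, develops the algorithm, and proves the main theorem.

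\subsection{Problem Formulation}
Let $(\V,\E)$ be a connected undirected graph with $\V=\{1,\ldots,n\}$ and $n\ge2$. Let $\N_i$ be the set of neighbors of $i$, and put $\bar\N_i=\N_i\cup\{i\}$. By a \emph{pair} we mean an ordered pair $(i,j)$ with $j\in\bar\N_i$. There are $M=n+2|\E|\le n^2$ pairs. The problem is
\begin{equation}\label{eq:consensus}
\min_{y\in\R^{np}}\ G(y)=\sum_{i=1}^n g_i(y_i)\quad\text{s.t.}\quad y_1=\cdots=y_n .
\end{equation}
A private constraint $y_i\in Y_i$ is included by adding $\mathbf 1_{Y_i}$ to $g_i$.

We measure the consensus error on the worst link,
\[
\delta(y)=\max_{\{i,j\}\in\E}\|y_i-y_j\|.
\]
For $\lambda\in\R^{np}$ with $\sum_i\lambda_i=0$, its \emph{transportation cost} is
\[
\Tn{\lambda}=\min\Big\{\sum_{\{i,j\}\in\E}\!\|v_{ij}\| :\ v_{ij}=-v_{ji},\ \sum_{j\in\N_i}v_{ij}=\lambda_i\Big\}.
\]
Every such flow $v$ satisfies $\langle\lambda,y\rangle=\sum_{\{i,j\}\in\E}\langle v_{ij},y_i-y_j\rangle$. Hence
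\begin{equation}\label{eq:holder}
|\langle\lambda,y\rangle|\le\Tn{\lambda}\,\delta(y).
\end{equation}

\subsection{Algorithm Development}
\begin{assumption}\label{ass:convex}
Each $g_i:\R^p\to(-\infty,+\infty]$ is proper, closed, and convex. Problem \eqref{eq:consensus} has a solution $y^*=1_n\otimes u^*$ with $G(y^*)<\infty$.
\end{assumption}

\begin{assumption}\label{ass:kkt}
There exist $\lambda_i^*\in\partial g_i(u^*)$, $i\in\V$, with $\sum_i\lambda_i^*=0$.
\end{assumption}

This is the setting of \cite{qiu2025}, whose bounds are stated in terms of such a KKT pair. Closedness ensures that the local subproblems have solutions.

The parameters of the algorithm are an initial penalty $\rho>0$ and thresholds $r_0,r_1,\ldots$ with
\[
0<r_l\le r_{l+1}\le2r_l .
\]
For each $j\in\bar\N_i$, agent $i$ stores an integer level $\ell_{ij}$, a midpoint $w_{ij}\in\R^p$, and a scaled multiplier $b_{ij}\in\R^p$. The penalty of the pair is $\rho_{ij}=2^{\ell_{ij}}\rho$. From the current values, the agent forms
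\begin{equation}\label{eq:center}
\eta_i=\sum_{j\in\bar\N_i}\rho_{ij},\qquad
c_i=\frac1{\eta_i}\sum_{j\in\bar\N_i}\rho_{ij}(w_{ij}-b_{ij}).
\end{equation}
At iteration $k\ge1$, it takes a proximal step and extrapolates:
\begin{subequations}\label{eq:primal}
\begin{align}
y_{i,k}&=\argmin_{\xi\in\R^p}\Big\{g_i(\xi)\notag\\
&\qquad\quad+\frac{k\eta_i}{2}\Big\|\xi-\frac{(k-1)y_{i,k-1}+c_i}{k}\Big\|^2\Big\},\label{eq:yupdate}\\
z_{i,k}&=ky_{i,k}-(k-1)y_{i,k-1}.\label{eq:zupdate}
\end{align}
\end{subequations}
After the vectors $z_{i,k}$ have been exchanged, it sets
\begin{equation}\label{eq:dual}
w_{ij}\leftarrow\frac{z_{i,k}+z_{j,k}}2,\qquad
b_{ij}\leftarrow b_{ij}+\frac{z_{i,k}-z_{j,k}}2
\end{equation}
for all $j\in\bar\N_i$. To \emph{double} a pair means to perform
\begin{equation}\label{eq:double}
(\ell_{ij},\,w_{ij},\,b_{ij})\leftarrow(\ell_{ij}+1,\ w_{ij}/2,\ b_{ij}/2).
\end{equation}
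This doubles $\rho_{ij}$ and leaves $\rho_{ij}w_{ij}$, $\rho_{ij}b_{ij}$, and $\eta_ic_i$ unchanged. Algorithm~\ref{alg:consensus} specifies when it is done.

\begin{algorithm}[ht]
\caption{}\label{alg:consensus}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Agent $i$ sets $y_{i,0}=0$, and $\ell_{ij}=0$, $w_{ij}=b_{ij}=0$ for all $j\in\bar\N_i$.
\FOR{$k=1,2,\ldots$}
\STATE Agent $i$ computes $y_{i,k}$ and $z_{i,k}$ by \eqref{eq:center} and \eqref{eq:primal}. As long as $\|z_{i,k}\|>r_{\ell_{ii}}$, it doubles $(i,i)$ and recomputes them.
\STATE Agent $i$ broadcasts $z_{i,k}$ to its neighbors and performs \eqref{eq:dual}.
\STATE For each $j\in\N_i$ with $\|b_{ij}\|>r_{\ell_{ij}}$, agent $i$ doubles $(i,j)$ once.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two ends of a link apply the same test to the same data. Therefore
\begin{equation}\label{eq:sym}
\ell_{ij}=\ell_{ji},\qquad w_{ij}=w_{ji},\qquad b_{ij}=-b_{ji}
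\end{equation}
after every step, and the levels need not be transmitted. As in \cite{qiu2025}, each agent broadcasts one vector of $\R^p$ per iteration, although it now stores two vectors per neighbor. The reported decision $y_{i,k}$ is the minimizer of the latest subproblem. The extrapolated points $z_{i,k}$ are auxiliary and need not be feasible. The origin serves as a common initial guess and can be moved by a translation.

\subsection{Convergence Analysis}
The lemmas below are proved for a more general form of Step 3, so that they also cover economic dispatch. We only use that
\begin{equation}\label{eq:generic}
z_{i,k}=\argmin_{\xi}\Big\{h_{i,k}(\xi)+\frac{\eta_i}2\|\xi-c_i\|^2\Big\}
\end{equation}
for a proper closed convex function $h_{i,k}$ that does not change during Step 3. For Algorithm~\ref{alg:consensus},
\begin{equation}\label{eq:hcons}
h_{i,k}(\xi)=k\,g_i\big(((k-1)y_{i,k-1}+\xi)/k\big).
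\end{equation}
In the lemmas, $R>0$ is a number such that every $h_{i,k}$ is finite at some point of norm at most $R$, and such that
\begin{equation}\label{eq:tau}
\tau=\min\{l\ge0:\ r_l\ge4R\}
\end{equation}
is finite. For $\Theta\ge0$, define
\begin{equation}\label{eq:constants}
\begin{aligned}
A&=2^{\tau-1}\rho MR^2,\\
\Lambda&=\Big\lceil2\log_2\Big(2^{\tau+2}M+\frac{512\,\Theta}{\rho r_0}\Big)\Big\rceil .
\end{aligned}
\end{equation}
Let $s_{i,k}=\eta_i(c_i-z_{i,k})$, evaluated at the end of Step 3, and let $L_k$ be the largest level in the network after iteration $k$. For $u\in\R^p$, put
\[
P_k(u)=\sum_{t=1}^k\langle s_t,z_t-1_n\otimes u\rangle,\qquad Z_k=\sum_{t=1}^kz_t .
\]

\begin{lemma}\label{lem:loop}
Step 3 terminates. If it performs at least one doubling and ends with $\ell_{ii}=m$, then $\|z_{i,k}\|\ge r_{m-1}/2$.
\end{lemma}
\begin{proof}
Doubling preserves $\eta_ic_i$. Thus each trial point is the minimizer $z(\eta)$ of $\psi(\xi)+\frac\eta2\|\xi\|^2$, where $\eta$ is the current value of $\eta_i$ and $\psi=h_{i,k}-\langle\eta_ic_i,\cdot\rangle$ is fixed. Choose $u$ with $\|u\|\le R$ and $\psi(u)<\infty$. Then
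\[
\|z(\eta)\|^2\le R^2+\tfrac2\eta\big(\psi(u)-\psi(z(\eta))\big).
\]
Since $\psi$ has an affine minorant, $\limsup_{\eta\to\infty}\|z(\eta)\|\le R<r_\tau$. Hence the step terminates.

Let $z=z(\eta)$ be the last rejected point and $z'=z(\eta')$ the accepted one. Then $\|z\|>r_{m-1}$ and $\eta<\eta'\le2\eta$. Monotonicity of $\partial\psi$ gives $\langle\eta'z'-\eta z,z-z'\rangle\ge0$. By the Cauchy--Schwarz inequality,
\[
(\|z\|-\|z'\|)(\eta\|z\|-\eta'\|z'\|)\le0 .
\]
So $\|z'\|\ge\|z\|$ or $\eta'\|z'\|\ge\eta\|z\|$. In both cases, $\|z'\|\ge\|z\|/2$.
\end{proof}

The next lemma is the key estimate. It shows that, from level $\tau$ on, each doubling improves the usual ADMM bound by an amount proportional to the new penalty.

\begin{lemma}\label{lem:energy}
For all $k\ge1$ and all $u$ with $\|u\|\le R$,
\begin{equation}\label{eq:energy}
P_k(u)\le A-\frac{\rho}{32}\sum_{l=0}^{L_k-1}2^lr_l^2 .
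\end{equation}
\end{lemma}
\begin{proof}
We follow the nonnegative quantity
\[
\Phi=\frac12\sum_{(i,j)}\rho_{ij}\big(\|w_{ij}-u\|^2+\|b_{ij}\|^2\big),
\]
whose initial value is $\rho M\|u\|^2/2$.

Consider Step 4 of iteration $t$, and mark the updated values by $+$. By \eqref{eq:dual}, $z_{i,t}=w_{ij}^++b_{ij}^+-b_{ij}$ for every $j\in\bar\N_i$. Hence
\begin{align*}
s_{i,t}&=\sum_{j\in\bar\N_i}\rho_{ij}\big((w_{ij}-w_{ij}^+)-b_{ij}^+\big),\\
z_{i,t}-u&=(w_{ij}^+-u)+(b_{ij}^+-b_{ij}).
\end{align*}
Take inner products and sum over all pairs. By \eqref{eq:sym}, the products of a symmetric and an antisymmetric factor cancel, so
\begin{align}
&\langle s_t,z_t-1_n\otimes u\rangle\notag\\
&=\sum_{(i,j)}\rho_{ij}\big(\langle w_{ij}-w_{ij}^+,w_{ij}^+-u\rangle+\langle b_{ij}-b_{ij}^+,b_{ij}^+\rangle\big)\notag\\
&\le\Phi-\Phi^+-\frac12\sum_{i=1}^n\rho_{ii}\|z_{i,t}-w_{ii}\|^2 .\label{eq:step}
\end{align}
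The last line uses $2\langle a-a^+,a^+\rangle=\|a\|^2-\|a^+\|^2-\|a-a^+\|^2$ and keeps the negative squares only for the pairs $(i,i)$.

Doubling a pair of level $l$ with current variables $(w,b)$ changes $\Phi$ by
\begin{align}
&2^l\rho\big(\|\tfrac w2-u\|^2+\|\tfrac b2\|^2\big)-2^{l-1}\rho\big(\|w-u\|^2+\|b\|^2\big)\notag\\
&\quad=2^{l-1}\rho\|u\|^2-2^{l-2}\rho\big(\|w\|^2+\|b\|^2\big).\label{eq:jump}
\end{align}
In Step 5 we have $\|b\|>r_l$, so the subtracted term is at least $2^l\rho r_l^2/16$.

Suppose next that Step 3 of iteration $t$ raises $\ell_{ii}$ from $m_0$ to $m>m_0$, and let $w_{ii}$ be the resulting midpoint. Before the last of these doublings, the midpoint was $2w_{ii}$. The term subtracted in \eqref{eq:jump} for that doubling is therefore $2^{m-1}\rho\|w_{ii}\|^2$. Add the $i$th term subtracted in \eqref{eq:step}. By Lemma~\ref{lem:loop},
\begin{align*}
&2^{m-1}\rho\big(\|w_{ii}\|^2+\|z_{i,t}-w_{ii}\|^2\big)\ge2^{m-2}\rho\|z_{i,t}\|^2\\
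&\qquad\ge\frac{2^m\rho\,r_{m-1}^2}{16}\ge\sum_{l=m_0}^{m-1}\frac{2^l\rho\,r_l^2}{16}.
\end{align*}
Thus every doubling from level $l$, in either step, can be assigned its own subtracted amount $2^l\rho r_l^2/16$.

Sum \eqref{eq:step} and \eqref{eq:jump} over the first $k$ iterations and use $\Phi\ge0$ and $\|u\|\le R$. With $\ell_{ij}$ denoting the final levels,
\[
P_k(u)\le\frac\rho2\sum_{(i,j)}\Big[R^2+\sum_{l<\ell_{ij}}2^l\Big(R^2-\frac{r_l^2}8\Big)\Big].
\]
We have $R^2\le r_l^2/16$ for $l\ge\tau$, and $1+\sum_{l<\tau}2^l=2^\tau$. So each bracket is at most $2^\tau R^2-\frac1{16}\sum_{l<\ell_{ij}}2^lr_l^2$. Keeping the negative part for one pair of level $L_k$ proves \eqref{eq:energy}.
\end{proof}

The gain in \eqref{eq:energy} is exponential in $L_k$, whereas each doubling lets the accumulated disagreement grow by at most $2r_{L_k}$. Comparing the two bounds the levels.

\begin{lemma}\label{lem:level}
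For all $k\ge1$,
\begin{equation}\label{eq:deltaZ}
\delta(Z_k)\le2r_{L_k}(L_k+1).
\end{equation}
If, in addition, $P_k(u)\ge-\Theta\,\delta(Z_k)$ for some $u$ with $\|u\|\le R$, then $L_k+1\le\Lambda$, and so $\delta(Z_k)\le2r_\Lambda\Lambda$.
\end{lemma}
\begin{proof}
Write $L=L_k$. Levels never decrease, so $\|z_{i,t}\|\le r_L$ for all $i$ and all $t\le k$. Suppose that $\|b_{ij}\|\le r_L$ at the start of such an iteration. After Step 4, $\|b_{ij}\|\le2r_L$. Step 5 either halves $b_{ij}$ or finds $\|b_{ij}\|\le r_{\ell_{ij}}$, so again $\|b_{ij}\|\le r_L$. By induction, this holds after every iteration $t\le k$, and each halving removes a vector of norm at most $r_L$. By \eqref{eq:dual}, $(Z_{i,k}-Z_{j,k})/2$ equals the final $b_{ij}$ plus the sum of at most $L$ removed vectors. This proves \eqref{eq:deltaZ}.

The second claim is immediate if $L\le\tau$. Otherwise $r_{L-1}\ge4R$. Lemma~\ref{lem:energy}, \eqref{eq:deltaZ}, and $r_L\le2r_{L-1}$ give
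\[
\frac{\rho}{64}2^Lr_{L-1}^2\le A+4\Theta r_{L-1}(L+1).
\]
Dividing by $\rho r_{L-1}^2/128$, we obtain
\[
2^{L+1}\le(L+1)\Gamma,\qquad\Gamma=2^{\tau+2}M+\frac{512\,\Theta}{\rho r_0}.
\]
If $L+1\ge4$, then $L+1\le2^{(L+1)/2}$, and hence $L+1\le2\log_2\Gamma$. If $L+1<4$, the same bound holds because $\Gamma\ge4$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex} and \ref{ass:kkt} hold. Let $R>0$ and $\Theta$ satisfy $R\ge\|u^*\|$ and $\Theta\ge\Tn{\lambda^*}$, and suppose that $\tau$ in \eqref{eq:tau} is finite. Then, for every $\rho>0$ and every $k\ge1$, Algorithm~\ref{alg:consensus} satisfies
\begin{gather}
\delta(y_k)\le\frac{2r_\Lambda\Lambda}{k},\label{eq:main1}\\
-\frac{2\Theta r_\Lambda\Lambda}{k}\le G(y_k)-G(y^*)\le\frac Ak .\label{eq:main2}
\end{gather}
Each agent solves fewer than $k+\Lambda$ subproblems in the first $k$ iterations. In particular, if $r_l=4R$ for all $l$, then
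\begin{gather}
\max_{\{i,j\}\in\E}\|y_{i,k}-y_{j,k}\|\le\frac{8R\Lambda}{k},\label{eq:main3}\\
-\frac{8R\Theta\Lambda}{k}\le G(y_k)-G(y^*)\le\frac{\rho MR^2}{2k},\label{eq:main4}
\end{gather}
where $\Lambda=\lceil2\log_2(4M+128\,\Theta/(\rho R))\rceil$.
\end{theorem}
\begin{proof}
The function \eqref{eq:hcons} is finite at $u^*$. This is clear for $k=1$, and for $k\ge2$ it follows from convexity because $g_i(y_{i,k-1})<\infty$. So the iterates are well defined by induction, and the lemmas apply.

The optimality condition of \eqref{eq:yupdate} reads $s_t\in\partial G(y_t)$. By \eqref{eq:zupdate},
\begin{align*}
\langle s_t,z_t-y^*\rangle&=\langle s_t,y_t-y^*\rangle+(t-1)\langle s_t,y_t-y_{t-1}\rangle\\
&\ge tG(y_t)-(t-1)G(y_{t-1})-G(y^*),
\end{align*}
where the terms with the factor $t-1$ are absent for $t=1$. Summing over $t$, and summing \eqref{eq:zupdate} as well, we get
\begin{equation}\label{eq:telescope}
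k\big(G(y_k)-G(y^*)\big)\le P_k(u^*),\qquad Z_k=ky_k .
\end{equation}
With Lemma~\ref{lem:energy}, this proves the upper bound in \eqref{eq:main2}. Assumption~\ref{ass:kkt} and \eqref{eq:holder} give
\begin{equation}\label{eq:lower}
G(y_k)-G(y^*)\ge\langle\lambda^*,y_k\rangle\ge-\Theta\,\delta(y_k).
\end{equation}
Hence $P_k(u^*)\ge-\Theta\,\delta(Z_k)$, and Lemma~\ref{lem:level} yields \eqref{eq:main1}. Substituting it into \eqref{eq:lower} completes \eqref{eq:main2}. Agent $i$ has solved $k+\ell_{ii}\le k+L_k<k+\Lambda$ subproblems. Finally, $r_l\equiv4R$ gives $\tau=0$, and \eqref{eq:main3} and \eqref{eq:main4} follow.
\end{proof}

\begin{remark}[Choice of parameters]\label{rem:param}
A small $\rho$ costs only a logarithm. For $\Theta>0$, $r_l\equiv4R$, and $\rho=\Theta/(MR)$, we have $\Lambda=\lceil2\log_2(132M)\rceil$, so
\begin{equation}\label{eq:logn}
\begin{aligned}
\delta(y_k)&=O(R\log n/k),\\
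|G(y_k)-G(y^*)|&=O(R\Theta\log n/k)
\end{aligned}
\end{equation}
with absolute constants, for every graph and every $p$. The same orders hold if $\rho$ is smaller by a factor polynomial in $n$.

If no bound on $\|u^*\|$ is known, take $r_l=(l+1)r_0$ with arbitrary $r_0,\rho>0$. Then $R$ and $\Theta$ appear only in the analysis, and $\tau\le4R/r_0$. Both errors are $O(1/k)$ on every instance, and $\delta(y_k)\le2r_0\Lambda(\Lambda+1)/k$. The price of a small $r_0$ is the factor $2^\tau$ in \eqref{eq:constants}.
\end{remark}

\begin{remark}[Comparison with Euclidean bounds]\label{rem:compare}
The method of \cite{qiu2025} uses $W=\mathcal L\otimes I_p$, where $\mathcal L$ is a Laplacian with link weights $H_{ij}>0$, and parameters with $\hat\eta I\succ\hat\rho W$. From a zero start, its bounds are expressed through
\[
D^2=\hat\eta n\|u^*\|^2+\hat\rho^{-1}\|\lambda^*\|_{W^\dagger}^2 .
\]
Let $H$ be the sum of the link weights, so that $2H=\operatorname{tr}\mathcal L\le n\hat\eta/\hat\rho$. Applying the Cauchy--Schwarz inequality to the flow $v_{ij}=H_{ij}(\phi_i-\phi_j)$ with $\phi=W^\dagger\lambda^*$ gives $\Tn{\lambda^*}\le\sqrt H\|\lambda^*\|_{W^\dagger}$. Also, $\|y\|_W\le\sqrt H\delta(y)$. Hence
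\[
\|u^*\|\,\Tn{\lambda^*}\le\frac{D^2}{\sqrt8},\qquad
\|u^*\|\sqrt{\hat\rho}\,\|y\|_W\le\frac{D\,\delta(y)}{\sqrt2}.
\]
If $R=O(\|u^*\|)$ and $\rho MR^2\le D^2$, then \eqref{eq:main3} and \eqref{eq:main4} give objective error $O(\Lambda D^2/k)$ and $\sqrt{\hat\rho}\|y_k\|_W=O(\Lambda D/k)$. Up to $\Lambda$, a single run thus attains the accelerated form of the bounds of \cite{qiu2025} for all such $(W,\hat\eta,\hat\rho)$ at once.

It can also do much better. We always have $D^2\ge2\sqrt n\|u^*\|\|\lambda^*\|$. If $\lambda^*$ is supported on two neighbors, it follows that $D^2\ge\sqrt{8n}\,\|u^*\|\Tn{\lambda^*}$ for every choice of $(W,\hat\eta,\hat\rho)$.
\end{remark}

Two further consequences follow from the same estimates. The first concerns the decision of a single agent, and the second dispenses with multipliers.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass:convex} hold, and let $r_l\equiv4R$ with $R\ge\|u^*\|$.

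(i) Suppose that Assumption~\ref{ass:kkt} holds, that the $g_j$ are $C$-Lipschitz on a common domain, and that the graph has diameter $d_{\max}$. Then every agent $i$ satisfies
\[
\frac1n\sum_{j=1}^n\big(g_j(y_{i,k})-g_j(u^*)\big)\le\frac{\rho MR^2}{2nk}+\frac{8CR\,d_{\max}\Lambda}{k}.
\]

(ii) Without Assumption~\ref{ass:kkt}, the upper bound in \eqref{eq:main4} still holds, $G(y_k)\to G(y^*)$, and
\[
\delta(y_k)\le\frac{8R}k\log_2\Big(2+2M+\frac{4k\Delta}{\rho R^2}\Big),
\]
where $\Delta=G(y^*)-\sum_i\min_{\|\xi\|\le4R}g_i(\xi)<\infty$.
\end{corollary}
\begin{proof}
Part (i) follows from \eqref{eq:main3}, \eqref{eq:main4}, and $g_j(y_{i,k})\le g_j(y_{j,k})+Cd_{\max}\delta(y_k)$.

For (ii), note that \eqref{eq:telescope} does not use Assumption~\ref{ass:kkt}. Since $y_k=Z_k/k$, we have $\|y_{i,k}\|\le4R$. Lemma~\ref{lem:energy} then gives
\[
-k\Delta\le k\big(G(y_k)-G(y^*)\big)\le\tfrac12\rho R^2(M+1-2^{L_k}).
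\]
This proves the upper bound and, with \eqref{eq:deltaZ}, the bound on $\delta(y_k)$. The sequence $y_k$ is bounded and its cluster points are in consensus. Lower semicontinuity gives $\liminf_k G(y_k)\ge G(y^*)$.
\end{proof}

In part (i), the diameter takes the place of the square root of the condition number of the gossip matrix in \cite{scaman2018}, although no spanning tree or leader is used. For two cliques of size $n/2$ joined by a link, the diameter is $3$, while that square root is of order $n$ for the unweighted Laplacian.

\section{Extension to Economic Dispatch}\label{sec:dispatch}
We now apply the same link updates to local prices. The extrapolation is moved to the power outputs, so that the guarantee holds for their last iterate.

\subsection{Problem Formulation}
Generator $i$ has output $x_i\in\R^p$, local demand $d_i\in\R^p$, and cost $f_i$, which includes the indicator function of its operating set. The problem is
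\begin{equation}\label{eq:dispatch}
\min_{x\in\R^{np}}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(x_i-d_i)=0 .
\end{equation}

\begin{assumption}\label{ass:dispatch}
Each $f_i$ is proper, closed, and convex. There exist a feasible $x^*$ and $u^*\in\R^p$ with $-u^*\in\partial f_i(x_i^*)$ for all $i$.
\end{assumption}

Such a pair exists if the minimum is attained and Slater's condition holds, that is, some feasible point lies in the relative interior of the domain of $f$.

\subsection{Primal-Dual Relationship}
The dual of \eqref{eq:dispatch} is \eqref{eq:consensus} with $g_i(u)=f_i^*(-u)+\langle u,d_i\rangle$. Under Assumption~\ref{ass:dispatch}, it has the solution $1_n\otimes u^*$ and the multiplier
\[
\lambda^*=d-x^* .
\]
For $p=1$, $\Tn{\lambda^*}$ is the least total of power times number of hops that is needed to carry the optimal generation to the demand along the communication graph.

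\subsection{Algorithm Development}
We replace \eqref{eq:primal} by
\begin{subequations}\label{eq:edprimal}
\begin{align}
x_{i,k}&=\argmin_{\xi\in\R^p}\Big\{f_i(\xi)+\frac{\eta_i}{2k}\|J_{i,k}(\xi)\|^2\Big\},\label{eq:xupdate}\\
z_{i,k}&=J_{i,k}(x_{i,k}),
\end{align}
\end{subequations}
where $J_{i,k}(\xi)=c_i+\big(k\xi-(k-1)x_{i,k-1}-d_i\big)/\eta_i$. The subproblem \eqref{eq:xupdate} is one proximal step on $f_i$. The resulting method is Algorithm~\ref{alg:dispatch}.

\begin{algorithm}[ht]
\caption{}\label{alg:dispatch}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Agent $i$ sets $x_{i,0}=0$, and $\ell_{ij}=0$, $w_{ij}=b_{ij}=0$ for all $j\in\bar\N_i$.
\FOR{$k=1,2,\ldots$}
\STATE Agent $i$ computes $x_{i,k}$ and $z_{i,k}$ by \eqref{eq:center} and \eqref{eq:edprimal}. As long as $\|z_{i,k}\|>r_{\ell_{ii}}$, it doubles $(i,i)$ and recomputes them.
\STATE Agent $i$ performs Steps 4 and 5 of Algorithm~\ref{alg:consensus}.
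\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
Denote the power mismatch by $e_k=\sum_i(x_{i,k}-d_i)$.

\begin{theorem}\label{thm:dispatch}
Let Assumption~\ref{ass:dispatch} hold. Let $R>0$ and $\Theta$ satisfy $R\ge2\|u^*\|$ and $\Theta\ge\Tn{d-x^*}$, and suppose that $\tau$ is finite. Put $B=A+2\Theta r_\Lambda\Lambda$. Then, for every $\rho>0$ and every $k\ge1$, Algorithm~\ref{alg:dispatch} satisfies
\[
|f(x_k)-f(x^*)|\le\frac Bk,\qquad\|e_k\|\le\frac{2B}{Rk}.
\]
Each agent solves fewer than $k+\Lambda$ subproblems in the first $k$ iterations. For $\Theta>0$, $r_l\equiv4R$, and $\rho=\Theta/(MR)$, the two bounds are $O(R\Theta\log n/k)$ and $O(\Theta\log n/k)$.
\end{theorem}
\begin{proof}
By \eqref{eq:edprimal},
\begin{equation}\label{eq:edopt}
-z_t\in\partial f(x_t),\qquad s_t=d-tx_t+(t-1)x_{t-1}.
\end{equation}
Thus $x_{i,t}\in\partial f_i^*(-z_{i,t})$, and $s_{i,t}\in\partial h_{i,t}(z_{i,t})$ for
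\[
h_{i,t}(\xi)=tf_i^*(-\xi)+\langle\xi,d_i+(t-1)x_{i,t-1}\rangle .
\]
The same computation applies to every trial point, so \eqref{eq:generic} holds. Since $h_{i,t}$ is finite at $u^*$, Lemmas~\ref{lem:loop}--\ref{lem:level} apply.

By convexity and \eqref{eq:edopt},
\begin{align*}
&tf(x_t)-(t-1)f(x_{t-1})-f(x^*)\\
&\quad\le\langle-z_t,\,tx_t-(t-1)x_{t-1}-x^*\rangle=\langle z_t,s_t-\lambda^*\rangle .
\end{align*}
Also, $\sum_{t\le k}\sum_is_{i,t}=-ke_k$. Summing over $t$ and using \eqref{eq:holder}, we obtain for every $u\in\R^p$
\begin{equation}\label{eq:edgap}
k\big(f(x_k)-f(x^*)+\langle u,e_k\rangle\big)\le P_k(u)+\Theta\,\delta(Z_k).
\end{equation}
Assumption~\ref{ass:dispatch} gives
\begin{equation}\label{eq:edlower}
f(x_k)-f(x^*)+\langle u^*,e_k\rangle\ge0 .
\end{equation}
Hence $P_k(u^*)\ge-\Theta\,\delta(Z_k)$. Lemma~\ref{lem:level} now gives $L_k<\Lambda$, which bounds the number of subproblems, and $\delta(Z_k)\le2r_\Lambda\Lambda$. By Lemma~\ref{lem:energy}, the right-hand side of \eqref{eq:edgap} is at most $B$ whenever $\|u\|\le R$.

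The choice $u=0$ gives $f(x_k)-f(x^*)\le B/k$. If $e_k\ne0$, the choice $u=u^*+Re_k/(2\|e_k\|)$, together with \eqref{eq:edlower}, gives $R\|e_k\|/2\le B/k$. Finally, \eqref{eq:edlower} yields $f(x_k)-f(x^*)\ge-R\|e_k\|/2\ge-B/k$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
This section compares Algorithm~\ref{alg:consensus} with other methods on explicit instances with $p=1$. A \emph{$k$-round algorithm} on a given graph is a deterministic rule by which each agent $i$ outputs a point $y_i$ in the domain of $g_i$, using only the costs of the agents within distance $k$. Computation and message size are unrestricted.

For $R,\Theta>0$, let $\mathcal C(R,\Theta)$ be the class of instances that satisfy Assumptions~\ref{ass:convex} and \ref{ass:kkt} with $|u^*|\le R$ and $\Tn{\lambda^*}\le\Theta$. Algorithm~\ref{alg:consensus} satisfies \eqref{eq:logn} on this whole class with a single choice of parameters.

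Call an algorithm \emph{homogeneous} if, for every $\kappa>0$, replacing all $g_i$ by $\kappa^2g_i(\cdot/\kappa)$ multiplies all outputs by $\kappa$. Proximal steps and linear combinations commute with this scaling. So every method built from these operations, with preset coefficients and a zero start, is homogeneous. The coefficients may depend on the agent, the iteration, the horizon, the graph, $R$, and $\Theta$. This covers the method of \cite{qiu2025} and decentralized ADMM, together with their momentum, anchored, and averaged versions. It does not cover methods that compare an iterate with a fixed radius, as ours does.

\begin{theorem}\label{thm:lower1}
Suppose that the graph contains $N\ge2$ agents whose pairwise distances exceed $k$.

(i) For every $k$-round algorithm, some instance in $\mathcal C(R,\Theta)$ gives
\[
\delta(y)\ge\frac R{k+1},\qquad|G(y)-G(y^*)|\ge\frac{R\Theta}{k+1}.
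\]

(ii) For every homogeneous $k$-round algorithm, some instance in $\mathcal C(R,\Theta)$ gives
\[
|G(y)-G(y^*)|\ge\frac{\sqrt N\,R\Theta}{2(k+1)} .
\]
\end{theorem}
\begin{proof}
Put $\sigma=\Theta/(k+1)$.

(i) Choose agents $i$ and $j$ at distance $k+1$. Let $g_i(\xi)=\sigma\xi$, let $g_j=\mathbf 1_{\{u^*\}}$ with $u^*=\pm R$, and let all other costs vanish. The multiplier with entries $\sigma$ at $i$ and $-\sigma$ at $j$ shows that both instances lie in $\mathcal C(R,\Theta)$. The output $y_i$ is the same in both, so $|y_i-u^*|\ge R$ in one of them. Since $y_j=u^*$, both inequalities follow.

(ii) Let $\epsilon=\sqrt NR\sigma/2$, and suppose that the error is below $\epsilon$ on the whole class. Give the $N$ agents the cost $\sigma|\xi-R|/\sqrt N$ and the others zero cost. This instance has $u^*=R$ and $\lambda^*=0$. Its error is below $\epsilon$, so one of the $N$ agents, say $i$, has $|y_i-R|<R/2$.

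Scale the instance by $\kappa=\sqrt N$. Agent $i$ now has the cost $\sigma|\xi-\kappa R|$, and its output satisfies $|y_i-\kappa R|<\kappa R/2$. Next, replace the costs of all agents at distance greater than $k$ from $i$ by $\mathbf 1_{\{0\}}$. This does not change $y_i$. The new instance has $u^*=0$ and a multiplier with entries $-\sigma$ at $i$ and $\sigma$ at an agent at distance $k+1$. It therefore lies in $\mathcal C(R,\Theta)$. However, $G(y^*)=\sigma\kappa R=2\epsilon$ and $G(y)<\epsilon$, a contradiction.
\end{proof}

On a cycle with $n\ge2k+2$, we may take $N=\lfloor n/(k+1)\rfloor$. A homogeneous method thus needs $\Omega(n^{1/3})$ rounds to guarantee an objective error of, say, $R\Theta/10$. Algorithm~\ref{alg:consensus} needs $O(\log n)$ rounds.

It remains to examine the logarithm. Call an algorithm \emph{anonymous} if all agents follow the same deterministic program of the following form. The initial state depends on the agent's cost, each new state depends on the old state and on the multiset of the neighbors' states, and the output depends on the state. States may be arbitrarily large, and the program may depend on the graph. Algorithm~\ref{alg:consensus} is anonymous, because the variables of a link are functions of the histories of its two ends. The first round reveals the degrees, and $y_k$ is available after $k$ rounds. The next proof adapts the cluster-tree construction of Kuhn, Moscibroda, and Wattenhofer \cite{kuhn2016}.

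\begin{theorem}\label{thm:lower2}
Let $k\ge K\ge2$ be integers and let $R>0$. There are a connected graph with $n\le k(9K)^{3K}$ agents and two instances on it, with costs
\[
g_i(\xi)=\sigma_i\xi+\mathbf 1_{[-R,R]}(\xi),\qquad\sigma_i\in\{-1,0,1\},
\]
with the following property. If an anonymous $k$-round algorithm achieves $G(y)-G(y^*)\le R/4$ on both instances, then $\delta(y)\ge(K-1)R/(2k)$ on both.
\end{theorem}
\begin{proof}
\emph{The graph.} Let $\beta=9K$. Consider the words $a$ of length $|a|\le K$ over $\{1,\ldots,K\}$ in which no letter $l$ is immediately followed by $l+1$. The empty word $\emptyset$ is included. To each word attach a set $C_a$ of $\beta^{2K-|a|}$ vertices. Whenever $aj$ is such a word, join $C_a$ to $C_{aj}$ by disjoint complete bipartite graphs, so that each vertex of $C_a$ has $\beta^{j-1}$ neighbors in $C_{aj}$ and each vertex of $C_{aj}$ has $\beta^j$ neighbors in $C_a$.

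Keep one connected component, call it the base graph, and restrict the sets $C_a$ to it. Counting edges shows that $|C_{aj}|=|C_a|/\beta$ still holds. With $N_0=|C_\emptyset|$, the number of base vertices outside $C_\emptyset$ is therefore at most
\[
N_0\sum_{m\ge1}(K/\beta)^m=N_0/8 .
\]
Each of them has at most $\beta^K$ neighbors in its parent set, so there are at most $\beta^{3K}/8$ edges. Replace every edge by a path of $q=\lceil k/(K-1)\rceil$ links. Since $q\le k$, the resulting graph has at most $k\beta^{3K}$ vertices.

The inserted vertices have $\sigma_i=0$. The vertices of $C_a$ have $\sigma_i=(-1)^{|a|}$ in the first instance and the opposite sign in the second.

\emph{Reduction to the base graph.} The states along an inserted path are determined by the histories of its two ends. Information from one end needs $q$ rounds to affect the other. Hence the history of a base vertex up to round $(t+1)q$ is a function of its own history up to round $tq$ and of the multiset of the histories of its base neighbors up to round $tq$. This function is the same for all base vertices and for both instances.

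\emph{Indistinguishability.} Let $\pi_t(a)$ be the word that remains after deleting the longest prefix of $a$ whose letters are all at most $K-t$. We claim that, for $0\le t\le K-1$ and $|a|\le K-t$, the history of a vertex $i\in C_a$ up to round $tq$ is determined by $\sigma_i$ and $\pi_t(a)$, in the same way in both instances.

This is clear for $t=0$. For the induction step, let $|a|\le K-t-1$. All base neighbors of $i$ have the sign $-\sigma_i$, and their words have length at most $K-t$. It suffices to show that $a'=\pi_{t+1}(a)$ determines $\pi_t(a)$ and the multiset of the values of $\pi_t$ over these neighbors. Write $a=a''a'$, and note that $\pi_t(a''v)=\pi_t(v)$ for every word $v$. In particular, $\pi_t(a)=\pi_t(a')$.

Suppose first that $a'\neq\emptyset$, and write $a'=vl$ with last letter $l$. Then $i$ has $\beta^l$ neighbors with value $\pi_t(v)$, and $\beta^{j-1}$ neighbors with value $\pi_t(a'j)$ for each letter $j\ne l+1$. These data depend only on $a'$.

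Suppose next that $a'=\emptyset$. If $a=\emptyset$, then $i$ has $\beta^{j-1}$ neighbors with value $\pi_t(j)$ for each letter $j$. If $a\neq\emptyset$, its last letter $l$ is at most $K-t-1$. The $\beta^l$ neighbors corresponding to $j=l+1$, whose value would be $\emptyset$, are then missing. They are replaced by the $\beta^l$ neighbors in the parent set, whose value is also $\emptyset$. So the multiset is unchanged, and the claim follows.

\emph{The error.} Take $t=K-1$. Then $tq\ge k$ and $\pi_t(1)=\pi_t(\emptyset)$. So there are numbers $\alpha_+$ and $\alpha_-$ such that, in either instance, a vertex of $C_\emptyset\cup C_1$ with sign $\pm1$ outputs $\alpha_\pm$. In the first instance, comparison with the common decision $-R$ gives
\[
\frac R4\ge G(y)-G(y^*)\ge N_0(\alpha_++R)-2R\,\frac{N_0}8 .
\]
Hence $\alpha_+\le-R/2$. In the same way, the second instance gives $\alpha_-\ge R/2$. In each instance, a path of $q$ links joins a vertex of $C_\emptyset$ to a vertex of $C_1$, and these two vertices have opposite signs. Therefore $\delta(y)\ge R/q\ge(K-1)R/(2k)$.
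\end{proof}

For $k\le(9K)^{3K}$, we have $\log n=O(K\log K)$, so the lower bound is
\[
\Omega\Big(\frac{R\log n}{k\log\log n}\Big).
\]
Both instances have a multiplier with entries in $[-1,1]$, obtained by scaling down the slopes of the majority sign. Routing it along a spanning tree gives $\Tn{\lambda^*}\le n^2$. With $r_l\equiv4R$ and $\rho=1/(2MR)$, Theorem~\ref{thm:main} gives $G(y_k)-G(y^*)\le R/(4k)$ and $\delta(y_k)=O(R\log n/k)$ on these instances. The two bounds differ by a factor $O(\log\log n)$.

\section{Conclusion}\label{sec:conclusion}
A local doubling rule for the penalties gives non-ergodic $O(1/k)$ rates for nonsmooth consensus optimization and economic dispatch, with one broadcast per iteration and no spectral information. Given a bound on the solution, the polynomial network factors of the Euclidean bounds are replaced by a logarithm, which methods with preset linear updates cannot achieve. Two questions are left open: whether the factor $\log\log n$ between our bounds can be closed, and how much of the logarithm remains necessary when agents have identifiers or use randomization.

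\end{document}
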